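\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{defn}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}
\title{\textsc{Locality and a Central Limit Theorem for the Smallest Argmax over Monotone Sets}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the change-point of a regression or classification model is replaced by a monotone surface in $\R^d$, the least squares estimator solves a global optimization problem over all upper sets. This paper shows that the solution is nevertheless local. In every dimension $d\ge2$ and at every noise level, the smallest and largest maximizers near an interior point of the surface coincide, outside an event of superpolynomially small probability, with those computed from a polylogarithmic number of neighboring observations. The main consequence is a central limit theorem for the integrated error, at the rate $n^{(d+1)/(2d)}$ and with a positive limiting variance. The proof rests on a conservation law that comes from the invariance of the problem under increasing transformations of one coordinate.
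\end{abstract}

\tableofcontents

\section{Introduction}\label{s1}
The least squares estimator of a change-point is determined, with high probability, by a bounded number of observations next to the true value. Its limit law is therefore that of a maximizer of a two-sided compound Poisson process. Since that process is maximized on a whole interval, one has to select a maximizer and show that the selection is stable. This question was studied by \cite{fe04} and \cite{lbm}, and \cite{ss} gave a general theorem for the smallest and largest maximizers. \cite{kang} treat changes across a hyperplane. In all these problems the parameter has finite dimension, and a rate of convergence reduces the analysis to a compact set.

No such reduction is available when the change occurs across an unknown surface. Even if the estimated surface is close to the true one, a growing number of observations lie between them, and the shape constraint ties their fitted values together. Rates of convergence are well understood; see \cite{kt}, \cite{mt} and, for global empirical risk minimizers, \cite{han}. Limit laws are known for kernel estimators, which are local by construction \citep{beh,lw}. They are also known for monotone frontiers observed without noise, where the estimator has a closed form; see \cite{psw} for pointwise limits, and \cite{yu} and \cite{rs} for central limit theorems. We know of no central limit theorem for the error of a global estimator of a nonparametric boundary from noisy data, comparable to that of \cite{ghl} for the Grenander estimator.

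Our aim is to prove such a theorem for monotone boundaries, in all dimensions. The essential step is to show that distant observations have no effect on the estimator.

We work with the following model. Let $d\ge2$ and let $(Y_i,Z_i)$, $i\le n$, be i.i.d., where $Z_i$ has a positive Lipschitz density $f$ on $[0,1]^d$. Let $g:[0,1]^{d-1}\to(0,1)$ be a $C^2$ function whose first partial derivatives are all negative, and put $U_0=\{(u,x_d):x_d\ge g(u)\}$. We attach a weight $W_i$ to each observation in one of two ways.
\begin{enumerate}
\item[(R)] {\it Regression.} $Y_i=\alpha\mathbf 1_{Z_i\notin U_0}+\beta\mathbf 1_{Z_i\in U_0}+\epsilon_i$, where $\epsilon_i$ is independent of $Z_i$ and has mean zero and a log-concave density that is positive on $\R$. Here $W_i=Y_i-t_0$ for some $t_0$ with $\alpha<t_0<\beta$.
\item[(C)] {\it Classification.} $Y_i\in\{0,1\}$, and $\PP(Y_i=1\mid Z_i)$ equals $p_1$ on $U_0$ and $p_0$ off $U_0$, where $0<p_0<\frac12<p_1<1$. Here $W_i=2Y_i-1$.
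\end{enumerate}
A set is an {\it upper set} if its indicator is nondecreasing in each coordinate. Among the upper sets that maximize
\[
U\longmapsto\sum_{i=1}^nW_i\mathbf 1_{Z_i\in U}
\]
there is a smallest one, $S_n$, and a largest one, $T_n$. These are least squares estimators in (R) when $t_0=(\alpha+\beta)/2$, and they minimize the training error in (C). For $d=1$ they would be the half-lines determined by the two extreme maximizers of \cite{ss}.

For an upper set $U$ write $g_U(u)=\inf\{x_d:(u,x_d)\in U\}$. Fix $\lambda\in[0,1]$ and put $\hat g_n=\lambda g_{S_n}+(1-\lambda)g_{T_n}$, where both functions are first truncated to $[0,1]$. We prove that, for interior $u$, the value $\hat g_n(u)$ can be computed exactly from the observations within distance $n^{-1/d}(\log n)^{2d+4}$ of $(u,g(u))$, except with probability smaller than any power of $1/n$. We deduce that, for continuous $\chi$ with compact support in $(0,1)^{d-1}$,
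\begin{equation}\label{eL1}
n^{\frac{d+1}{2d}}\left(\int\chi\,|\hat g_n-g|-\E\int\chi\,|\hat g_n-g|\right)\rightsquigarrow
\mathcal N\left(0,\ \sigma^2\int\chi(u)^2\,\frac{\prod_j|\partial_jg(u)|^{1/d}}{f(u,g(u))^{1+1/d}}\,du\right),
\end{equation}
where $\rightsquigarrow$ denotes weak convergence and $\sigma>0$ depends on neither $f$ nor $g$.

The optimization problem resembles the ground state problem for a ferromagnet in a random field, and we borrow several ideas from that subject. Controlling the disagreement of two ground states by the difference of their energies goes back to \cite{aw}. This idea led to exponential decay of correlations for the planar random field Ising model \citep{dx,ahp}. Our comparison of two kinds of influence by local modification follows \cite{ag}. Deformations of a random environment are used to study interfaces in, for instance, \cite{dehp}. The ingredient that lets us treat every dimension is the invariance of the coordinatewise order under nonlinear increasing maps of a single coordinate. It implies that the influence of an observation is absorbed by the true boundary as it travels along it.

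Section \ref{s2} collects the basic properties of maximization over upper sets. Section \ref{s3} contains the locality theorem. Section \ref{s4} shows by an example that locality is not a deterministic fact. In Section \ref{s5} we apply the theorem to obtain a pointwise approximation with an error bound, the central limit theorem, and a centered $n^{3/4}$ limit for linear functionals in the plane. There we also allow $\alpha$ and $\beta$ to be unknown.

\section{Maximization over upper sets}\label{s2}
\subsection{Definition and basic properties}
Let $C=[0,\infty)^d$, let $e_1,\dots,e_d$ be the standard basis and let $e=\sum_je_j$. We write $|x|$ for the maximum norm, $B(x,r)$ for its closed balls, and $z(x)=\sum_jx_j/d$. We work either in $\R^d$ or in a cylinder
\[
\mathbb T_N=\R^d/\Lambda_N,\qquad \Lambda_N=\{k\in N\Z^d: z(k)=0\}.
\]
We write $x\preceq x'$ if $x'-x\in C$, or $x'-x\in C+\Lambda_N$ on the cylinder. Sets and functions on $\mathbb T_N$ are identified with periodic ones on $\R^d$. Comparable points are joined by an increasing segment, so {\it being an upper set is a local property}.

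A {\it configuration} is a finite sum $\omega=\sum w_x\delta_x$ with real weights. Its variation measure is $|\omega|$ and its total variation is $\|\omega\|$. Let $M(\omega)$ be the maximum of $\omega(U)$ over upper sets $U$. Since $\omega(U\cup U')+\omega(U\cap U')=\omega(U)+\omega(U')$, unions and intersections of maximizers are maximizers.

\begin{defn}[Smallest and largest argmax]
We denote by $S(\omega)$ the intersection and by $T(\omega)$ the union of all the maximizers of $\omega$.
\end{defn}

Every point of $S(\omega)$ lies above an atom in $S(\omega)$, and every point outside $T(\omega)$ lies below an atom outside $T(\omega)$. The first two parts of the next lemma are standard lattice facts; see \cite{top}.

\begin{lemma}\label{lat}
Let $\omega\le\omega'$ be configurations.
\begin{enumerate}[(i)]
\item $S(\omega)\subset S(\omega')$ and $T(\omega)\subset T(\omega')$.
\item $M(\omega+m)-M(\omega)\le M(\omega'+m)-M(\omega')$ for every configuration $m\ge0$.
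\item If $\omega'-\omega$ is a multiple of $\delta_o$, then every point of $S(\omega')\setminus S(\omega)$ is joined to $o$ by a path in that set. The same holds for $T$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $U$ maximizes $\omega$ and $U'$ maximizes $\omega'$, then $0\le\omega(U\setminus U')\le\omega'(U\setminus U')\le0$. Thus $U\cap U'$ maximizes $\omega$ and $U\cup U'$ maximizes $\omega'$, which gives (i). For (ii), let $U$ maximize $\omega+m$ instead, and note that
\[
(\omega'+m)(U\cup U')+\omega(U\cap U')\ge(\omega+m)(U)+\omega'(U').
\]
For (iii), join two points of $S(\omega')\setminus S(\omega)$ when they are comparable. An increasing segment between them then lies in this set. If $A$ is a component of the resulting graph, both $S(\omega)\cup A$ and $S(\omega')\setminus A$ are upper sets. Hence $\omega(A)\le0<\omega'(A)$, and so $o\in A$. For $T$ the inequalities are $\omega(A)<0\le\omega'(A)$.
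\end{proof}

The {\it threshold} of a location $x$ is
\[
\tau(x,\omega)=\max_{U\not\ni x}\omega(U)-\max_{U\ni x}\omega(U).
\]
As a function of $w$, $M(\omega+w\delta_x)$ equals $(w-\tau(x,\omega))_+$ plus a constant. Moreover,
\begin{equation}\label{emem}
x\in S(\omega+w\delta_x)\iff w>\tau(x,\omega),\qquad x\in T(\omega+w\delta_x)\iff w\ge\tau(x,\omega).
\end{equation}

\subsection{Poisson configurations}\label{spois}
Fix $0<\kappa\le1/(2d)$. A {\it height function} is a map $H:\R^d\to\R$ such that
\[
H(x+te)=H(x)+t,\qquad H(x+te_j)\ge H(x)+\kappa t\qquad(t\ge0,\ j\le d).
\]
Equivalently, $H(x)-H(x')\le p(x-x')$ for all $x,x'$, where $p$ is the sublinear function
\[
p(v)=\kappa\sum_jv_j+(1-d\kappa)\max_jv_j.
\]
In particular $H$ is $1$-Lipschitz. Until Section \ref{s5} we write $U_0=\{H\ge0\}$ and $\Gamma=\{H=0\}$.

A {\it domain of size $L\ge1$} is a set $Q$ of one of two kinds. The first is a rectangle, with sides parallel to the axes, contained in a ball of radius $L$. The second is the slab $\{|z|\le3N\}\subset\mathbb T_N$, where $L=N$ is a power of two. In the second case we require that $H$ be periodic and that $|H-z|\le2N$.

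Let $F_0$ and $F_1$ be the distribution functions of the weight off and on $U_0$, in either (R) or (C). Then $F_0\ge F_1$, the mean of $F_0$ is negative, the mean of $F_1$ is positive, and both laws have exponentially decaying tails. Let $f:Q\to[\kappa,1/\kappa]$ have Lipschitz constant at most $1/(\kappa L)$. A {\it Poisson configuration} on $Q$ is $\omega=\sum w_x\delta_x$, where the pairs $(x,w_x)$ form a Poisson process of intensity
\[
\mu(dx,dw)=\mathbf 1_Q(x)f(x)\,dx\,F_{\mathbf 1\{H(x)\ge0\}}(dw).
\]
We often use the Mecke formula \citep[Chapter 4]{lp}. It states that the expected sum of a nonnegative function $\varphi(x_1,w_1,\dots,x_k,w_k;\omega)$ over ordered $k$-tuples of distinct atoms is
\[
\int\E\,\varphi\Big(x_1,w_1,\dots,x_k,w_k;\ \omega+\sum_iw_i\delta_{x_i}\Big)\,d\mu^k.
\]
The letters $K$ and $c$ denote positive constants that may change from line to line. They depend on $d,\kappa,F_0,F_1$ and on parameters fixed in the statement at hand, but never on $L$, $N$ or the particular $H$ and $f$.

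\subsection{Confinement of the maximizers}
We say that $U$ is {\it $b$-close on a set $B$} if $|H|\le b$ on $(U\triangle U_0)\cap B$. Suppose that $y\in\Gamma$ and that the upper set $U$ is $(\kappa r/8)$-close on $B(y,r)$. Then
\begin{equation}\label{econe}
\big((x+C)\setminus U\big)\cup\big((x-C)\cap U\big)\subset B(x,r/4)\quad\text{if }|x-y|\le 3r/4\text{ and }|H(x)|\le\kappa r/16.
\end{equation}
Indeed, if $v\in C$ and $|v|=r/4$, then $\pm H(x\pm v)>\kappa r/8$, so that $x+v\in U$ and $x-v\notin U$.

Put $\omega^*(A)=\omega(A\cap U_0)-\omega(A\setminus U_0)$. There is $c_0>0$ such that $\E\omega^*(A)\ge c_0\vol(A)$ for $A\subset Q$. We call a domain of size $L$ {\it $\varepsilon$-regular} if its number of atoms and its $|\omega|$-mass are at most $K_0L^d$, and
\[
\omega^*(A)\ge c_0\vol(A)-\varepsilon L^d
\]
whenever $A$ is the intersection of the domain with a difference of two upper sets. Here $K_0$ is a large constant that does not depend on $\varepsilon$. We also apply this definition to cubes $B(y,r)\subset Q$, with size $r$.

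\begin{lemma}\label{reg}
For each $\varepsilon>0$, a domain of size $L$ is $\varepsilon$-regular with probability at least $1-Ke^{-cL}$.
\end{lemma}
\begin{proof}
Cut the domain into cells by a grid of mesh $L/k$. An upper set splits only $O(k^{d-1})$ cells, because it splits boundedly many in each diagonal string of cells. Hence the same is true of $A\cap U_0$ and $A\setminus U_0$. Fix $k$ and $\varepsilon'>0$. By Chernoff's bound, outside an event of probability $Ke^{-cL}$, the values of $\omega^*$, of $|\omega|$ and of the number of atoms on every cell are within $\varepsilon'(L/k)^d$ of their means. Summing over the cells gives $\omega^*(A)\ge c_0\vol(A)-O(\varepsilon'+1/k)L^d$, uniformly in $A$, as well as the two upper bounds.
\end{proof}

\begin{lemma}\label{step}
Let $U$ maximize $\omega+m$, where $m$ is a configuration. The following hold for small $\varepsilon$, with $K$ independent of $\varepsilon$.
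\begin{enumerate}[(i)]
\item Let $Q$ be $\varepsilon$-regular, $\|m\|\le\varepsilon L^d$ and $b=K\varepsilon^{1/d}L$. Then $U$ is $b$-close on $\{x:B(x,b)\subset Q\}$. On the cylinder it is $b$-close everywhere.
\item Let $y\in\Gamma$, and let $B(y,r)$ lie in an $\varepsilon$-regular cube of size at most $2r$ (with $r\le N/8$ on the cylinder). If $|m|(B(y,r))\le\varepsilon r^d$ and $U$ is $(\kappa r/8)$-close on $B(y,r)$, then $U$ is $K\varepsilon^{1/d}r$-close on $B(y,r/2)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Comparing $U$ with $U_0$ gives $\omega^*(U\triangle U_0)\le\|m\|$. Thus $c_0\vol((U\triangle U_0)\cap Q)\le3\varepsilon L^d$. A point of $U\triangle U_0$ with $|H|>b$ is a corner of a cube of side $b$ contained in $U\triangle U_0$, and the first claim follows. On the cylinder, closeness extends to all heights by monotonicity in the direction $e$.

(ii) Let $x\in B(y,r/2)$ belong to $U_0\setminus U$, and put $x'=x-H(x)e\in\Gamma$. By \eqref{econe}, the set $A=(x'+C)\setminus U$ lies in $B(y,r)\cap U_0$. It contains a cube of side $H(x)$. As $U\cup(x'+C)$ is an upper set,
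\[
0\ge(\omega+m)(A)\ge c_0H(x)^d-(2^d+1)\varepsilon r^d.
\]
Points of $U\setminus U_0$ are treated in the same way, by removing $x'-C$ from $U$.
\end{proof}

Fix $\varepsilon_0$ so small that (ii) gives $(\kappa r/16)$-closeness on $B(y,r/2)$. With this choice, (ii) can be iterated.

\begin{lemma}\label{conf}
Fix $\gamma,\varepsilon>0$. Let $y\in\Gamma$, let $Q$ be a rectangle with $B(y,\gamma L)\subset Q\subset B(y,L)$, and let $1\le N\le\gamma L$. With probability at least $1-Ke^{-cN}$, for all $m$ with $\|m\|\le cN^d$, every maximizer of $\omega+m$ is $\varepsilon N$-close on $B(y,N/2)$.
\end{lemma}
\begin{proof}
If $N\ge\gamma L/4$, use Lemmas \ref{reg} and \ref{step}(i). Otherwise these lemmas give $(\kappa r/8)$-closeness on $B(y,r)$ for the value $r=2^kN$ in $(\gamma L/4,\gamma L/2]$. Apply Lemma \ref{step}(ii) at the scales $2^kN,\dots,2N$ with $\varepsilon_0$, and at the scale $N$ with a sufficiently small parameter. The probabilities of irregularity add up to at most $Ke^{-cN}$.
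\end{proof}

\section{A locality theorem for the smallest and largest argmax}\label{s3}
Lemma \ref{conf} bounds the distance from a maximizer to $\Gamma$. It says nothing about dependence along $\Gamma$, which is the subject of our main result. Put $\theta=1/(2d+3)$.

\begin{thm}\label{loc}
Fix $\gamma>0$. There are constants $K,\eta>0$ with the following property. Let $y\in\Gamma$, let $\omega$ be a Poisson configuration on a rectangle $Q$ with $B(y,\gamma L)\subset Q\subset B(y,L)$, and let $1\le N\le\gamma L$. Then, with probability at least $1-Ke^{-N^\theta}$,
\[
S(\omega+m)=S\big(\omega|_{B(y,N)}\big)\quad\text{and}\quad T(\omega+m)=T\big(\omega|_{B(y,N)}\big)\qquad\text{on }B(y,\eta N),
\]
simultaneously for all configurations $m$ supported outside $B(y,N)$ with $\|m\|\le\eta N^d$.
\end{thm}

We will deduce the theorem from a bound on the effect of a single weight. We prove that bound on the cylinder, which has no lateral boundary. Let $\omega$ be a Poisson configuration on the slab in $\mathbb T_N$, with $N$ large. Fix $o\in\Gamma$, and put
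\[
\ell=\lceil N^{1/(d+1)}\rceil,\qquad\omega^\pm=\omega\pm\ell\delta_o.
\]
Let $D(\omega)$ be the set of atoms of $\omega$ that lie in $S(\omega^+)\setminus S(\omega^-)$ or in $T(\omega^+)\setminus T(\omega^-)$.

\begin{prop}\label{ava}
Fix $\eta>0$. With probability at least $1-Ke^{-c\sqrt\ell}$, every $x\in D(\omega)$ satisfies $\dist(x_j-o_j,N\Z)<\eta N$ for all $j\le d$.
\end{prop}

It suffices to treat $j=1$. Define
\[
\Psi(x)=\exp\left(\sqrt\ell\,\sin^2\frac{\pi(x_1-o_1)}N\right),\qquad X=\E\sum_{x\in D(\omega)}\Psi(x)<\infty.
\]
Our goal is a polynomial bound on $X$. The tool is the functional
\[
G(\omega)=M(\omega^+)-M(\omega^-)\in[0,2\ell],
\]
which is nondecreasing in $\omega$ by Lemma \ref{lat}(ii). Write $\tau^\pm(x,\omega)=\tau(x,\omega^\pm)$ and $\Delta=\tau^--\tau^+$. Then $\Delta\ge0$, and for $w<w'$,
\begin{equation}\label{einc}
G(\omega+w'\delta_x)-G(\omega+w\delta_x)=\text{length of }[w,w']\cap[\tau^+(x,\omega),\tau^-(x,\omega)].
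\end{equation}
Consequently, changing the law of an extra weight at $y\in\Gamma$ from $F_0$ to $F_1$ increases the mean of $G$ by
\[
I(y)=\E\,\iota(y,\omega),\qquad\text{where}\quad\iota(y,\omega)=\int_{\tau^+(y,\omega)}^{\tau^-(y,\omega)}(F_0-F_1)(s)\,ds\in[0,2\ell].
\]
The surface $\Gamma$ is a graph over the last $d-1$ coordinates. Let $\nu$ be the measure $dx_2\cdots dx_d$ on it. Its total mass in the cylinder is at most $KN^{d-1}$, and $c\le\nu(B(y,1))\le K$ for $y\in\Gamma$.

The first lemma is the conservation law mentioned in the Introduction.

\begin{lemma}\label{ward}
$\displaystyle\int_\Gamma\Psi I\,d\nu\le\frac{K\sqrt\ell}N\,X+K\ell N^{d-1}$.
\end{lemma}
\begin{proof}
Put $\psi=\Psi-1\ge0$, and let $\Phi_s$ be the flow of the vector field $\psi e_1$. Since $\psi$ is a smooth $N$-periodic function of $x_1$ alone, $\Phi_s$ is an order automorphism of $\mathbb T_N$. It fixes $o$. Therefore $G$ does not change when the atoms are moved by $\Phi_s$ and keep their weights. If $\mu_s$ is the image of $\mu$, it follows that $G$ has the same mean under the Poisson laws with intensities $\mu_s$ and $\mu$.

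The total variation of $\mu_s-\mu$ is $O(s)$ as $s\downarrow0$, with $N$ fixed. Realize both Poisson processes by adding atoms to one of intensity $\mu\wedge\mu_s$. Two or more atoms are added with probability $O(s^2)$, and $G$ is bounded. Hence
\begin{equation}\label{epert}
0=\int\E\big[G(\omega+w\delta_x)-G(\omega)\big]\,(\mu_s-\mu)(dx,dw)+O(s^2).
\end{equation}
The integrand is continuous along lines parallel to $e_1$, except where $x_1\equiv o_1\pmod N$, and there $\psi$ vanishes. This is because the order relations between $x$ and the atoms of $\omega$ are almost surely locally constant in $x$.

Divide \eqref{epert} by $s$ and pass to the limit on each such line, using dominated convergence. There are three contributions. The density changes at rate $-\partial_1(\psi f)$. In a layer of width $s\psi+o(s)$ next to $\Gamma$, the law $F_1$ is replaced by $F_0$. Finally, mass is gained or lost at the two walls $\{z=\pm3N\}$. Let $J(x)=\E[G(\omega+W\delta_x)-G(\omega)]$, where $W$ is independent of $\omega$ and has the law of a weight at $x$. We obtain
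\begin{equation}\label{eward}
\int_\Gamma\psi fI\,d\nu\le\int_Q|\partial_1(\psi f)|\,|J|\,dx+Ke^{\sqrt\ell}N^{d-1}\sup_{|z(x)|=3N}|J(x)|.
\end{equation}

Let $x$ lie on a wall. By Lemmas \ref{reg} and \ref{step}(i), outside an event of probability $Ke^{-cN}$ all maximizers of $\omega^\pm+w\delta_x$, $|w|\le\ell$, agree with $U_0$ at $x$. Then $G(\omega+w\delta_x)=G(\omega)$ for these $w$. Thus $|J(x)|\le K\ell e^{-c\ell}$, and the last term of \eqref{eward} is bounded.

Next we claim that
\begin{equation}\label{eJ}
|J(x)|\le K\,\PP\big(x\in D(\omega+W\delta_x)\big),\qquad x\in Q.
\end{equation}
In case (R), \eqref{einc} gives $|J(x)|\le\E\int_{\tau^+}^{\tau^-}q(s)\,ds$, where $q(s)$ is $\PP(W>s)$ for $s\ge0$ and $\PP(W<s)$ for $s<0$. A log-concave law has monotone hazard rates in both directions, so $q$ is at most a constant times the density of $W$. Hence $|J(x)|\le K\PP(\tau^+<W<\tau^-)$, and \eqref{emem} gives the claim.

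In case (C) the thresholds are integers. If $G(\omega+\delta_x)\ne G(\omega)$, then $\tau^+<1\le\tau^-$. If $G(\omega-\delta_x)\ne G(\omega)$, then $\tau^+\le-1<\tau^-$. In either event the change in $G$ has size one, and \eqref{emem} puts the new atom in $D$. This proves \eqref{eJ}.

Finally, $|\partial_1(\psi f)|\le K\sqrt\ell\,\Psi/N$. By \eqref{eJ} and the Mecke formula, the first term on the right of \eqref{eward} is at most $K\sqrt\ell X/N$. It remains to add $\int_\Gamma I\,d\nu\le K\ell N^{d-1}$.
\end{proof}

We now need an inequality in the opposite direction. The difficulty is that $I$ only registers disagreement on $\Gamma$, whereas the atoms of $D$ lie off it. We can move disagreement to $\Gamma$ at bounded cost wherever the configuration is well behaved.

\begin{defn}[Tame locations]
Fix positive integers $r_0$ and $K_1$. A location $x$ is {\it tame} for $\omega$ if:
\begin{enumerate}[(i)]
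\item $|H(x)|\le r_0$, and $B(x,r_0+4)$ contains at most $K_1$ atoms of $\omega$;
\item for each sign, some upper set containing $x-(r_0+4)e$, and some upper set not containing $x+(r_0+4)e$, have $\omega^\pm$-weight at least $M(\omega^\pm)-K_1$.
\end{enumerate}
\end{defn}

\begin{lemma}\label{transfer}
For any fixed $r_0$ and $K_1$, all $x$, and all $y\in\Gamma\cap B(x,r_0+1)$,
\[
\E\big[\Delta(x,\omega);\ x\text{ is tame for }\omega\big]\le KI(y).
\]
\end{lemma}
\begin{proof}
Suppose that $x$ is tame, and put $P_\pm=B(x\pm(r_0+3)e,1)$. The cube $P_-$ lies in $\{H<0\}$ and below both $x$ and $y$. The cube $P_+$ lies in $\{H>0\}$ and above both. Let $m_\pm\ge0$ be configurations on $P_\pm$ with $\|m_\pm\|>K_1$, and put $\omega'=\omega+m_--m_+$.

An upper set that contains $y$ contains $P_+$, and one that omits $y$ omits $P_-$. Together with tameness, this determines each of the two maxima in the definition of the threshold up to a loss between $0$ and $K_1$. Therefore
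\begin{equation}\label{eA}
\big|\tau^\pm(y,\omega')-(\|m_+\|-\|m_-\|)\big|\le K_1.
\end{equation}
We also have
\begin{equation}\label{eB}
\Delta(y,\omega')\ge\Delta(x,\omega).
\end{equation}
To see this, let $s$ be large. A weight $s$ at $y$ forces $P_+$ into all maximizers, so that $m_+$ cancels from $G$. By tameness, every maximizer of $\omega^\pm+m_-$ meets $P_-$ and hence contains $x$. These two facts and the monotonicity of $G$ give
\[
G(\omega'+s\delta_y)=G(\omega+m_-+s\delta_y)\ge G(\omega+m_-)=G(\omega+m_-+s\delta_x)\ge G(\omega+s\delta_x).
\]
Likewise no maximizer of $\omega^\pm-m_+$ contains $x$, and
\[
G(\omega'-s\delta_y)=G(\omega-m_+-s\delta_y)\le G(\omega-m_+)=G(\omega-m_+-s\delta_x)\le G(\omega-s\delta_x).
\]
Subtracting and using \eqref{einc} proves \eqref{eB}.

In case (R), let each of $m_\pm$ be a single atom with mass in $[K_1+1,K_1+2]$. The function $F_0-F_1$ is bounded away from zero on compact sets. Thus \eqref{eA} and \eqref{eB} give $\iota(y,\omega')\ge c\Delta(x,\omega)$.

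In case (C), let $m_+$ consist of $2K_1+1$ unit atoms. Add unit atoms to $m_-$ one at a time, so that their number runs from $K_1+1$ to $3K_1+1$. By \eqref{eA}, the integer $\tau^+(y,\omega')$ is nonnegative at the start and nonpositive at the end. It moves by at most one at each step, so it vanishes at some step. If $\Delta(x,\omega)>0$, then $\tau^-(y,\omega')\ge1$ at that step, and $\iota(y,\omega')\ge p_1-p_0$. Also $\Delta(x,\omega)\le2K_1$ by \eqref{eA} and \eqref{eB}.

In both cases, then, $\Delta(x,\omega)\le K\sum\iota(y,\omega')$, where the sum has boundedly many terms and each $\omega'$ has boundedly many new atoms. Average this inequality over new atoms drawn independently from $\mu$, conditioned on the prescribed ranges of location and weight. These ranges have $\mu$-measure bounded below. When $x$ is tame, $\omega'$ has boundedly many atoms in $P_-\cup P_+$, so there are boundedly many ways to designate the new ones. The Mecke formula therefore bounds the expectation of each term, on the event that $x$ is tame, by $K\E\,\iota(y,\omega)$.
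\end{proof}

\begin{lemma}\label{rev}
$\displaystyle X\le K\ell^d\Big(1+\int_\Gamma\Psi I\,d\nu\Big)$.
\end{lemma}
\begin{proof}
{\it Step 1: irregular regions are small.} Let $r_0$ be a large power of two. For dyadic $r\in[r_0,N/8]$, consider the cubes $B(k,2r)$, $k\in r\Z^d$, that meet $\Gamma$. Call such a cube {\it bad, of scale $r$}, if it is not $\varepsilon_0$-regular. Let $\mathcal E$ be the event that the slab is $\varepsilon$-regular, for a small fixed $\varepsilon$, and that each component of the union of the bad cubes has diameter at most $\ell$. We claim that, for a suitable $r_0$,
\begin{equation}\label{eE}
\PP(\mathcal E^c)\le KN^de^{-c\ell}.
\end{equation}

Suppose that a component has diameter greater than $\ell$. Selecting its cubes greedily in order of decreasing size gives disjoint bad cubes whose threefold enlargements cover it. Among these there is a chain of distinct cubes, with scales $r_1,\dots,r_k$, such that consecutive enlargements meet and $12\sum r_i>\ell$. By independence and Lemma \ref{reg}, a given chain of disjoint cubes is bad with probability at most $\prod Ke^{-cr_i}$. Given the scales, there are at most $KN^d$ choices for the first cube, and at most $Kr_i^d$ for the successor of the $i$th. The total probability is thus at most
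\[
KN^de^{-c\ell/24}\sum_{k\ge1}\Big(\sum_{r\ge r_0\text{ dyadic}}Kr^de^{-cr/2}\Big)^k.
\]
We fix $r_0$ so that the inner sum is below $1/2$. This proves \eqref{eE}.

{\it Step 2: the disagreement set contains tame atoms.} Work on $\mathcal E$. No cube of scale greater than $\ell/4$ is bad, and at those scales $\ell\le\varepsilon_0r^d$. By Lemma \ref{step}, all maximizers of $\omega^\pm$ are $\ell$-close everywhere. In particular $D(\omega)\subset\{|H|\le\ell\}$. Any ball of radius $10\ell$ centered in $\{|H|\le\ell\}$ contains at most $K\ell^d$ atoms.

Let $x\in D(\omega)$ have distance more than $10\ell$ from $o$. We treat the case $x\in S(\omega^+)\setminus S(\omega^-)$. Follow the path of Lemma \ref{lat}(iii) from $x$ until it leaves $B(x,5\ell)$, and project this piece to $\Gamma$ along $e$. The projection is connected, has diameter at least $3\ell$, and lies in $B(x,6\ell)$. So it contains a point $y$ that belongs to no bad cube, and $y$ has distance more than $4\ell$ from $o$.

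Lemma \ref{step} now applies at $y$ down to the scale $r_0$, since the balls $B(y,r)$ with $r\le\ell$ do not contain $o$. All maximizers of $\omega^\pm$ are therefore $(\kappa r/8)$-close on $B(y,r)$ for every dyadic $r\in[r_0,N/8]$. In particular, a point of the path that projects to $y$ has $|H|\le\kappa r_0/8$. This point lies above an atom $x'$ of $\omega^+$ in $S(\omega^+)$, and $x'$ cannot belong to $S(\omega^-)$. By \eqref{econe} with $r=2r_0$, we have $x'\in B(y,r_0)$. Thus $x'\ne o$ and $x'\in D(\omega)$. For $T$ one takes instead an atom outside $T(\omega^-)$ that lies above the point of the path.

Take a dyadic constant $R$ with $\kappa R/16\ge2r_0+4$. By \eqref{econe}, adding $x'-(r_0+4)e+C$ to a maximizer, or removing $x'+(r_0+4)e-C$ from it, changes the maximizer only inside $B(y,R)$. This ball has boundedly many atoms and bounded $|\omega|$-mass. Hence, for a suitable constant $K_1$, the location $x'$ is tame for $\omega-w_{x'}\delta_{x'}$. Let $D_0$ be the set of atoms of $D(\omega)$ with this property.

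{\it Step 3: counting.} On $\mathcal E$, every atom of $D(\omega)$ is within $10\ell$ of $D_0\cup\{o\}$. Over such distances $\Psi$ varies by a bounded factor. The contribution of $\mathcal E^c$ to $X$ is bounded, by \eqref{eE}, the inequality $\Psi\le e^{\sqrt\ell}$ and the Cauchy--Schwarz inequality. Therefore
\[
X\le K\ell^d\Big(1+\E\sum_{x\in D_0}\Psi(x)\Big).
\]
Given $\omega$, an atom inserted at $x$ belongs to $D$ with probability at most $K\Delta(x,\omega)$. This follows from \eqref{emem}, because the weights have a bounded density in (R) and $\Delta$ is an integer in (C). Apply the Mecke formula, and then Lemma \ref{transfer} averaged over $y\in\Gamma\cap B(x,r_0+1)$. This gives
\[
\E\sum_{x\in D_0}\Psi(x)\le K\int_{|H|\le r_0}\Psi(x)\,\E\big[\Delta(x,\omega);\ x\text{ is tame}\big]\,dx\le K\int_\Gamma\Psi I\,d\nu.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{ava}]
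Lemmas \ref{ward} and \ref{rev} give
\[
X\le K\ell^{d+1/2}N^{-1}X+K\ell^{d+1}N^{d-1}.
\]
The coefficient of $X$ on the right tends to zero. Hence $X\le KN^d$ for large $N$. If $\dist(x_1-o_1,N\Z)\ge\eta N$, then $\Psi(x)\ge e^{c\sqrt\ell}$. Markov's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{loc}]
We may assume that $y=0$ and that $N$ is large. Put $\eta_0=\kappa/400$ and $\varepsilon=\kappa\eta_0/10$. Let $\tilde\omega$ be either $\omega|_{B(0,N)}$ or one of the configurations $\omega+m$. By Lemma \ref{conf}, if $\eta$ is small, then outside an event of probability $Ke^{-cN}$ all maximizers of all these configurations are $(\varepsilon N/2)$-close on $B(0,N/2)$. Keeping the configurations $\tilde\omega$ fixed, we now round $N$ down to a power of two. Their maximizers are then $\varepsilon N$-close on $B:=B(0,N/8)$, and $\tilde\omega=\omega$ on $B$.

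{\it Step 1: two comparison configurations.} Define
\[
H_0(x)=\min_{x'\in B,\ k\in\Lambda_N}\{H(x')+p(x-x'-k)\}.
\]
This is a periodic height function. It equals $H$ on $B$, because $p(k)\ge N/2$ for nonzero $k\in\Lambda_N$. Every point of $\{z=0\}$ is within $N$ of $\Lambda_N$, so $|H_0-z|\le N$. Extend $f|_B$ to the cylinder with the same bounds and Lipschitz constant. For $-1\le t\le1$, put
\[
\rho(x)=\dist(x,\R e+\Lambda_N),\qquad b(x)=\frac\kappa2\min\Big\{\Big(\rho(x)-\frac N{200}\Big)_+,\frac N{200}\Big\},\qquad H_t=H_0+tb.
\]
Each $H_t$ is a periodic height function with parameter $\kappa/2$, and $|H_t-z|\le2N$.

Extend the locations of $\omega|_B$ to a Poisson process on the slab. Give each location a pair of weights $W^0\le W^1$ with laws $F_0,F_1$, consistent with $\omega$ on $B$. Let $\omega_t$ use $W^1$ on $\{H_t\ge0\}$ and $W^0$ elsewhere. Each $\omega_t$ is a Poisson configuration, and $\omega_{-1}\le\omega\le\omega_1$ on $B$.

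{\it Step 2: the sandwich.} Outside an event of probability $Ke^{-cN}$, the maximizers of $\omega_{\pm1}$ are $\varepsilon N$-close with respect to $H_{\pm1}$, by Lemma \ref{step}(i). We claim that then
\begin{equation}\label{esand}
S(\omega_{-1})\subset S(\tilde\omega)\subset S(\omega_1),\qquad T(\omega_{-1})\subset T(\tilde\omega)\subset T(\omega_1)\qquad\text{on }B.
\end{equation}
Let $A=B\cap S(\tilde\omega)\setminus S(\omega_1)$. On $A$ we have $H\ge-\varepsilon N$ and $H+b\le\varepsilon N$. Thus $|H|\le\varepsilon N$ and $b\le2\varepsilon N$, and the latter forces $\rho\le N/100$. The lines in $\R e+\Lambda_N$ are at least $N$ apart, so $|x|\le|H(x)|+2\rho(x)<N/16$ on $A$.

Since being an upper set is a local property, $S(\tilde\omega)\setminus A$ is an upper set of $\R^d$ and $S(\omega_1)\cup A$ is an upper set of the cylinder. If $A$ were not empty, we would get $0<\omega(A)\le\omega_1(A)\le0$. The other three inclusions follow in the same way. Each time, the strict inequality comes from the minimality of $S$ or the maximality of $T$.

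{\it Step 3: interpolation.} As $t$ increases from $-1$ to $1$, the weights switch from $W^0$ to $W^1$ one at a time. A location $o$ that switches at time $t$ satisfies $H_t(o)=0$ and $\rho(o)>N/200$.

For $x\in B(0,\eta_0N)$, some coordinate of $x-o$ is at distance at least $\eta_0N$ from $N\Z$. Otherwise $x$ would be within $\eta_0N$ of $o+kNe_1$ in the cylinder, for some integer $k$. Then $\kappa|k|N/2\le|H_t(o+kNe_1)|\le2\eta_0N$, so $k=0$. This gives $\rho(o)\le2\eta_0N$, a contradiction.

By the Mecke formula, the remaining atoms at the time of a switch at $o$ form a Poisson configuration for $H_t$. If the two weights at $o$ lie in $[-\ell,\ell]$, Lemma \ref{lat}(i) shows that any other atom whose membership in $S$ or $T$ changes belongs to the corresponding set $D$. By Proposition \ref{ava}, the expected number of switches that affect an atom of $B(0,\eta_0N)$ is at most $KN^de^{-c\sqrt\ell}$. Outside an event of this probability, \eqref{esand} shows that all the sets $S(\tilde\omega)$ contain the same atoms of $B(0,\eta_0N)$. The same holds for the sets $T(\tilde\omega)$.

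{\it Step 4: from atoms to sets.} Let $x\in B(0,\eta_0N/2)$ belong to one of the sets $S(\tilde\omega)$. If $H(x)>\varepsilon N$, it belongs to all of them. Otherwise take an atom $x'\preceq x$ in that set. Along the segment from $x$ to $x'$, the height decreases at rate at least $\kappa$. Closeness therefore gives $|x-x'|\le2\varepsilon N/\kappa<\eta_0N/2$. So $x'$, and with it $x$, belongs to all the sets. The argument for $T$ is symmetric. Since $\theta<1/(2d+2)$, the exceptional probabilities add up to at most $Ke^{-N^\theta}$, also for the original value of $N$.
\end{proof}

\section{On the failure of locality for fixed configurations}\label{s4}
Confinement to a thin strip does not by itself imply locality. In the plane, put weights $+1$ at $(i,-i)$ for $1\le i\le k$, and weights $-1$ at $(i+1,-i)$ for $1\le i<k$. Each negative atom lies above exactly two positive atoms, its neighbors. A run of consecutive positive atoms, together with the negative atoms above it, has weight $-1$, $0$ or $1$ according as it reaches neither end, one end or both ends. Thus $S(\omega)$ contains every atom.

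Now add one atom of weight $-1$ at $(1,0)$. The maximum drops to zero and $S(\omega)$ becomes empty. A single observation has changed all the fitted labels, however large $k$ is. Proposition \ref{ava} shows that long structures of this kind are rare along a strictly monotone boundary, even when the signal is weak.

\medskip
\noindent{\bf Remark:} Lemma \ref{ward} uses the automorphisms of the coordinatewise order, and the sign of $I$ comes from $F_0\ge F_1$. We make no claim for other shape constraints or for weights that are not stochastically ordered. Nor do we treat the places where the boundary meets the faces of the design cube.

\section{Applications}\label{s5}
We return to the model of the Introduction. Define
\[
f_0(u)=f(u,g(u)),\qquad a(u)=\bigg(\frac{\prod_{j<d}|\partial_jg(u)|}{f_0(u)}\bigg)^{1/d},\qquad\xi_n(u)=\frac{n^{1/d}(\hat g_n(u)-g(u))}{a(u)}.
\]
Throughout, $u$ ranges over a fixed compact set $V\subset(0,1)^{d-1}$. Constants may now depend on $V$, $f$ and $g$.

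\subsection{Locality of the estimator and its pointwise law}
Let $\omega$ be a Poisson process on all of $\R^d$ with unit intensity, with weights of law $F_1$ on $\{z\ge0\}$ and $F_0$ elsewhere. By Theorem \ref{loc} and the Borel--Cantelli lemma, the sets $S(\omega|_{B(0,2^k)})$ and $T(\omega|_{B(0,2^k)})$ are almost surely eventually constant on every bounded set. Call the limits $S_\infty$ and $T_\infty$, and put
\[
\xi(v)=\lambda g_{S_\infty}(v)+(1-\lambda)g_{T_\infty}(v)+\sum_{j<d}v_j,\qquad v\in\R^{d-1}.
\]
The theorem also shows that rectangles of any fixed shape, centered at any point of $\{z=0\}$, give the same limits. Hence $\xi$ is stationary, and the construction commutes with positive diagonal linear maps. By Lemma \ref{conf}, $\xi(0)$ has exponentially decaying tails. The law of $\xi$ depends only on $d,\lambda,F_0$ and $F_1$.

\begin{thm}\label{point}
Let $N_n=(\log n)^{2d+4}$. The following hold uniformly in $u\in V$.
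\begin{enumerate}[(i)]
\item With probability $1-O(n^{-k})$ for every $k$, the sets $S_n$ and $T_n$ coincide within distance $\eta N_nn^{-1/d}$ of $(u,g(u))$ with those computed from the observations within distance $N_nn^{-1/d}$ of that point.
\item The total variation distance between the laws of $\xi_n(u)$ and $\xi(0)$ is $O(n^{-1/d}N_n^{d+1})$.
\item If $h$ is continuous and of polynomial growth, then $\E h(\xi_n(u))=\E h(\xi(0))+O(n^{-1/d}(\log n)^K)$.
\end{enumerate}
\end{thm}
\begin{proof}
First let the sample size be Poisson with mean $n$, and multiply all locations by $L=n^{1/d}$. Extend the rescaled $g$ to $\R^{d-1}$ with partial difference quotients in a compact subset of $(-\infty,0)$. Let $H(x)$ be the number $t$ such that $x-te$ lies on its graph. For small $\kappa$, the data are then a Poisson configuration on $[0,L]^d$. Lemma \ref{conf} and Theorem \ref{loc} apply at $y=L\cdot(u,g(u))$, with a value of $\gamma$ that does not depend on $u\in V$.

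Let $\xi_n^N(u)$ be defined as $\xi_n(u)$, but from the atoms in $B(y,N)$ and with the boundaries truncated to that cube. We have $|\xi_n|\le KL$ and $|\xi_n^N|\le KN$, and the two results give
\begin{equation}\label{eapp}
\PP(|\xi_n(u)|>r)\le Ke^{-cr},\qquad\PP(\xi_n(u)\ne\xi_n^N(u))\le Ke^{-N^\theta}\qquad(r>0,\ 1\le N\le\gamma L).
\end{equation}
Conditioning on a sample size of exactly $n$ multiplies probabilities by at most $K\sqrt n$. Since $N_n^\theta/\log n\to\infty$, this proves (i).

On $B(y,N_n)$, the density differs from $f_0(u)$ by $O(N_n/L)$, and the boundary differs from its tangent plane by $O(N_n^2/L)$. So the configuration in this cube can be coupled, with error probability $O(N_n^{d+1}/L)$, to one with constant density and a flat boundary. The map
\[
x\longmapsto a(u)^{-1}\operatorname{diag}(|\partial_1g(u)|,\dots,|\partial_{d-1}g(u)|,1)(x-y)
\]
takes the latter model to the one that defines $\xi$. Locality in both models now gives (ii) for a Poisson sample size.

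For a fixed sample size we use (i) and the following fact. The binomial and Poisson samples, restricted to a set of design probability $q$, are within $q$ of each other in total variation. This holds because their numbers of points are \citep{bh}. It proves (ii). Finally, both $|\xi_n(u)|$ and $|\xi(0)|$ exceed $KN_n$ with superpolynomially small probability, so (iii) follows from (ii) by truncation.
\end{proof}

The same coupling shows that, for a Poisson sample size and fixed $u$ and $v$,
\begin{equation}\label{epair}
\big(\xi_n(u),\xi_n(u+n^{-1/d}v)\big)\rightsquigarrow\big(\xi(0),\xi(A_uv)\big),\qquad A_u=a(u)^{-1}\operatorname{diag}\big(|\partial_jg(u)|\big)_{j<d}.
\end{equation}
Note that $\det A_u=f_0(u)a(u)$.

\subsection{Asymptotic normality of the integrated error}
\begin{thm}\label{clt}
Let $h$ be continuous and of polynomial growth, and let $\chi$ be continuous with compact support in $(0,1)^{d-1}$. The integral
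\[
\sigma_h^2=\int_{\R^{d-1}}\Cov\big(h(\xi(0)),h(\xi(v))\big)\,dv
\]
converges absolutely, and
\[
n^{\frac{d-1}{2d}}\int\chi(u)\big[h(\xi_n(u))-\E h(\xi_n(u))\big]\,du\rightsquigarrow\mathcal N\left(0,\ \sigma_h^2\int\frac{\chi^2}{f_0\,a}\right).
\]
Moreover, $\sigma_h>0$ if $h(t)=t$, and also if $h\ge0$ and $h(t)\to\infty$ as $t\to\infty$.
\end{thm}

Taking $h(t)=|t|$ and the weight $\chi a$ gives \eqref{eL1}. Taking $h(t)=|t|^q$ covers all $L^q$ errors.

\begin{proof}
Let $V$ contain the support of $\chi$, and put $L=n^{1/d}$. Until Step 3 the sample size is Poisson.

{\it Step 1: the variance.} By \eqref{eapp}, the $L^2$ norm of $h(\xi_n(u))-h(\xi_n^N(u))$ is at most $Ke^{-cN^\theta}$. The variables $\xi_n^N(u)$ and $\xi_n^N(u')$ are independent when $L|u-u'|>2N$. Consequently,
\[
\big|\Cov\big(h(\xi_n(u)),h(\xi_n(u+v/L))\big)\big|\le Ke^{-c|v|^\theta}.
\]
By \eqref{epair} and the tail bound in \eqref{eapp}, this covariance converges to $\Cov(h(\xi(0)),h(\xi(A_uv)))$. Dominated convergence shows that $\sigma_h^2$ is well defined and that
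\begin{equation}\label{evar}
L^{d-1}\Var\int\chi\,h(\xi_n)\longrightarrow\sigma_h^2\int\frac{\chi^2}{f_0\,a}.
\end{equation}

{\it Step 2: normality.} Replacing $\xi_n$ by $\xi_n^{N_n}$ changes the normalized statistic by $o(1)$ in $L^2$. Split the resulting integral over cubes of side $N_n/L$. This writes it as a sum of $O(L^{d-1})$ centered variables, each bounded by $L^{-(d-1)/2}(\log n)^K$. They have a dependency graph of bounded degree. A joint cumulant vanishes unless its indices are connected in this graph. Hence the $k$th cumulant of the sum is at most
\[
K_kL^{(d-1)(1-k/2)}(\log n)^{Kk},
\]
which tends to zero for $k\ge3$. Together with \eqref{evar}, this gives the normal limit.

{\it Step 3: fixed sample size.} By Theorem \ref{point}(i), the replacement of $\xi_n$ by $\xi_n^{N_n}$ is still negligible. The localized statistic depends only on the observations in a band of design probability $O(N_n/L)$. Its laws under the two sampling schemes are thus within $o(1)$ in total variation. Each $\xi_n^{N_n}(u)$ depends on a set of design probability $O(N_n^d/n)$. So the two centerings differ by $O(n^{-1}(\log n)^K)$, which is also negligible.

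{\it Step 4: positivity.} We return to a Poisson sample size and the rescaled configuration $\omega$. Since $\sigma_h$ does not depend on $\chi$, we may take $0\le\chi\le1$ with $\chi=1$ on a cube. Put $\mathcal L=L^{d-1}\int\chi h(\xi_n)$. We will show that $\Var\mathcal L\ge cL^{d-1}$, which suffices by \eqref{evar}.

Let $y\in\Gamma$ lie above the middle half of that cube. Take a large constant $r$, and put $R=16(r+1)/\kappa$ and $k=\lceil K_0R^d\rceil+1$. Form $\omega'$ by adding $k$ independent atoms, drawn from $\mu$ conditioned on $E_y=B(y+re,1)\times[-2,-1]$. Primes will denote quantities computed from $\omega'$. In the next two paragraphs the constants do not depend on $r$, and $n$ is large.

By Lemmas \ref{reg} and \ref{conf} and by \eqref{econe}, with probability at least $1/2$ it costs at most $K_0R^d$ to remove $y+(r+1)e-C$ from a maximizer of $\omega$. The resulting set avoids the new atoms. On the other hand, an upper set containing $y+(r-1)e$ contains all of them and loses at least $k$. So on this event no maximizer of $\omega'$ meets $B(y,r-1)$. It follows that $\xi_n'\ge cr$ on a set of rescaled volume $cr^{d-1}$. By Lemma \ref{lat}(i), $\xi_n'\ge\xi_n$ everywhere. Thus $\E\mathcal L'-\E\mathcal L\ge1$ when $h(t)=t$ and $r$ is large.

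Now let $h\ge0$. At a boundary point at distance $s\ge Kr$ from $y$, apply Theorem \ref{loc} with $m=\omega'-\omega$ and $N=\min(s/2,\gamma L)$. It shows that $\xi_n'=\xi_n$ there, except with probability $Ke^{-cs^\theta}$. Lemma \ref{conf} gives $\PP(|\xi_n'|>t)\le Ke^{-ct}$ for $t\ge Kr$. Hence these distant points contribute $O(1)$ to $\E\mathcal L'-\E\mathcal L$. The remaining points contribute at most $Kr^{d-1}$ to $\E\mathcal L$. Therefore
\[
\E\mathcal L'-\E\mathcal L\ge cr^{d-1}\inf_{t\ge cr}h(t)-Kr^{d-1},
\]
which is again at least $1$ for large $r$. We fix such an $r$.

By the Mecke formula, the law of $\omega'$ has a density $\varrho_y$ with respect to that of $\omega$. This density is the number of ordered $k$-tuples of distinct atoms in $E_y$, divided by $\mu(E_y)^k$. Its variance is bounded, and we have just shown that $\Cov(\mathcal L,\varrho_y)\ge1$. Choose at least $cL^{d-1}$ points $y$ for which the sets $E_y$ are disjoint. The variables $\varrho_y$ are then independent, and Bessel's inequality gives
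\[
\Var\mathcal L\ge\sum_y\frac{\Cov(\mathcal L,\varrho_y)^2}{\Var\varrho_y}\ge cL^{d-1}.\qedhere
\]
\end{proof}

\subsection{Linear functionals in the plane}
When $d=2$, Theorem \ref{point}(iii) allows us to center at $\E h(\xi(0))$ in Theorem \ref{clt}. For symmetric noise, averaging the two extreme maximizers removes the centering of linear functionals altogether.

\begin{cor}
Let $d=2$ and $\lambda=1/2$. In (R), assume that $\epsilon_i$ is symmetric and $t_0=(\alpha+\beta)/2$. In (C), assume that $p_0+p_1=1$. Then, for $\chi$ as in Theorem \ref{clt},
\[
n^{3/4}\int\chi\,(\hat g_n-g)\rightsquigarrow\mathcal N\left(0,\ \sigma^2\int\chi^2\,|g'|^{1/2}f_0^{-3/2}\right),
\]
where $\sigma>0$ depends only on the law of the weights.
\end{cor}
\begin{proof}
The map $(x,w)\mapsto(-x,-w)$ preserves the law of the process that defines $\xi$. It replaces $S_\infty$ by the reflection of the complement of $T_\infty$. Hence $\E\xi(0)=0$. Apply Theorems \ref{point}(iii) and \ref{clt} with $h(t)=t$ and the weight $\chi a$.
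\end{proof}

The rate $n^{3/4}$ is the one obtained by \cite{rs} for a monotone frontier observed without noise.

\subsection{Regression with unknown levels}
If $\alpha$ and $\beta$ are unknown, $t_0=(\alpha+\beta)/2$ has to be estimated. One may average the mean responses over the two strips $\{x_d<1/\log n\}$ and $\{x_d>1-1/\log n\}$. This estimator satisfies the hypothesis of our last result. No sample splitting is needed.

\begin{cor}
In (R), let $\hat t_n=t_0+O_{\PP}(n^{-1/2}\log n)$, and let $\hat\xi_n$ be computed from the weights $Y_i-\hat t_n$. For Lipschitz $h$, Theorem \ref{clt} remains true when $h(\xi_n)$ is replaced by $h(\hat\xi_n)$, with the same centering and variance.
\end{cor}
\begin{proof}
Put $\delta=n^{-1/2}(\log n)^2$, and let $\xi_{n,\pm}$ correspond to the levels $t_0\pm\delta$. By Lemma \ref{lat}(i), with probability tending to one both $\xi_n$ and $\hat\xi_n$ lie between $\xi_{n,-}$ and $\xi_{n,+}$.

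All the constants above are uniform for levels in a compact subset of $(\alpha,\beta)$. Shifting a log-concave density by $2\delta$ changes it by $O(\delta)$ in total variation. Hence the laws of the two configurations in $B(y,N_n)$ differ by $O(\delta N_n^d)$, and locality gives
\[
\E[\xi_{n,+}(u)-\xi_{n,-}(u)]=O(\delta N_n^{d+1})
\]
uniformly on $V$. Thus $\int_V|\hat\xi_n-\xi_n|=O_{\PP}(\delta N_n^{d+1})$, which is $o_{\PP}(n^{-(d-1)/(2d)})$.
\end{proof}

\end{document}
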